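# On the effect of the payoff distribution on the expected number of equilibria in an evolutionary game with many strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how the mean number $E_\varrho(n,d)$ of internal equilibria of a symmetric $d$-player $n$-strategy evolutionary game depends on the common density $\varrho$ of its independent payoffs. First, for densities of finite variance, we derive an exact formula comparing it with the Gaussian value $E(n,d)$. Next, we show that the familiar two-player value $2^{1-n}$ holds for all $n$ if and only if $\varrho$ is symmetric about a point. Then we let $n\to\infty$ with $d$ fixed, under a regularity condition satisfied by every bounded unimodal density with a finite fifth moment. For two players we prove that $E_\varrho(n,2)\sim e^{-\gamma^2/(6\pi)}\,2^{1-n}$, where $\gamma$ is the skewness of $\varrho$. For three or more players we prove that $E_\varrho(n,d)\sim E(n,d)$. As a consequence, we also find the asymptotic probability that a uniform random simplex in a high-dimensional simplex contains its centroid.

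## 1 Introduction

In evolutionary game theory, an internal equilibrium is a state of the population in which all strategies are present and equally fit [HS98]. When the interactions are unknown, it is natural to draw the payoffs at random and to ask how many such states are to be expected [GT10, HTG12].

Duong and Han [DH16a] expressed this expected number, $E(n,d)$, as an integral when the payoffs are Gaussian. They assumed that the equilibrium equations are independent. As they pointed out, this is restrictive for $n>2$, because every equation contains the payoffs of the same reference strategy. For two players they obtained $E(n,2)=2^{1-n}$. This agrees with the value given by Han, Traulsen and Gokhale [HTG12] in a study of arbitrary payoff distributions, which suggests that neither the distribution nor the dependence matters for pairwise interactions. Later work has mostly treated two strategies or many players [DH16b, DTH19, CDP22]. Universality with respect to the distribution is known for asymmetric two-strategy games as $d\to\infty$, and was conjectured for their symmetric counterparts [DH23, DH24].

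In this paper, we ask a different question: which features of the payoff distribution still affect the expected number of equilibria when there are many *strategies*? We take the payoffs themselves to be independent, and keep the resulting dependence between the equations. Under the regularity condition (H) below, the answer is

$$
\lim_{n\to\infty}\frac{E_\varrho(n,d)}{E(n,d)}=
\begin{cases}
\exp\left(-\dfrac{\gamma^2}{6\pi}\right), & d=2,\\[2mm]
1, & d\ge 3\text{ fixed},
\end{cases}
\tag{1}
$$

where $\gamma$ is the skewness of the payoffs. Thus the two-player case, which appeared to be distribution-free, is the only one in which the distribution survives in the limit, and it survives through a single number.

The paper is organized in the following way. Section 2 presents the model, the tools that we take from stochastic geometry, and an exact formula linking the two. The results are in Section 3. We treat two-player games of fixed size in Section 3.1, state the main estimates in Section 3.2, and prove the two cases of (1) in Sections 3.3 and 3.4. Section 4 compares the results with the literature. The estimates are proved in the Appendix.

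## 2 Models and Methods

### 2.1 Random games and replicator dynamics

Put $m=d-1$. Let $\mathcal K$ be the set of vectors $k=(k_1,\dots,k_n)$ of nonnegative integers with sum $m$, and let $N=|\mathcal K|$. A player using strategy $i$ receives $\alpha^i_k$ when $k_j$ of its co-players use strategy $j$. At frequencies $x$ its fitness is

$$
\pi_i(x)=\langle\alpha^i,\Phi(x)\rangle,\qquad
\Phi(x)=\left(\binom mk x^k\right)_{k\in\mathcal K},
$$

where $x^k=\prod_jx_j^{k_j}$, $k!=\prod_jk_j!$ and $\binom mk=m!/k!$. The internal equilibria of the replicator equation $\dot x_i=x_i(\pi_i-\sum_jx_j\pi_j)$ are the solutions of

$$
\pi_1(x)=\dots=\pi_n(x)
$$

in the open simplex. By homogeneity we may count them on $S_+=\{x\in(0,\infty)^n:|x|=1\}$, where $|\cdot|$ is the Euclidean norm.

The $\alpha^i_k$ are independent copies of a variable $\alpha$ with density $\varrho$. We write $E_\varrho(n,d)$ for the expected number of internal equilibria, and $E(n,d)$ when $\varrho$ is Gaussian.

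An invertible affine change of all payoffs preserves the equilibria. Whenever the variance is finite, we therefore normalize to $\mathbb E\alpha=0$ and $\mathbb E\alpha^2=1$. The asymptotic results use the following condition.

**(H)** The density $\varrho$ has bounded variation, $\sup_tt^2\varrho(t)<\infty$, and $\mathbb E|\alpha|^5<\infty$.

Every bounded unimodal density with a finite fifth moment satisfies (H). Examples are the normal, uniform, exponential and lognormal densities. Under (H) we write $\gamma=\mathbb E\alpha^3$ for the skewness and $\kappa=\mathbb E\alpha^4-3$ for the excess kurtosis. Positive constants $c,C$ depend only on $\varrho$ and $d$, and may change from line to line.

### 2.2 Tools from stochastic geometry

Call an absolutely continuous random vector *balanced* if every half-space whose boundary passes through the origin has probability $1/2$. The direction of a balanced vector has a centrally symmetric law [RS04].

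**Theorem A** ([WW01]; see also [HLO21, Theorem 6]). *The convex hull of $n$ i.i.d. absolutely continuous vectors in $\mathbb R^{n-1}$ contains the origin with probability at most $2^{1-n}$. Equality holds if and only if the vectors are balanced.*

**Theorem B** ([RV15, Theorem 1.1]). *Suppose a random vector has independent coordinates with densities bounded by $L$. Then its orthogonal projection onto any $r$-dimensional subspace has a density bounded by $(C_0L)^r$, where $C_0$ is an absolute constant.*

We also use two classical identities. For points $y_1,\dots,y_j$ in a Euclidean space of dimension $j-1$, let $\Delta(y_1,\dots,y_j)=|\det(1,y_i)_{i\le j}|$. If the points are i.i.d. with covariance $V$, expanding the determinant gives

$$
\mathbb E\Delta^2=j!\det V. \tag{2}
$$

For $j$ points of $\mathbb R^j$, spanning the hyperplane $H=\{y:\langle y,q\rangle=s\}$, the affine Blaschke–Petkantschin formula [SW08, Theorem 7.2.7] reads

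$$
dy_1\cdots dy_j=\tfrac12\,\Delta(y_1,\dots,y_j)\,d_Hy_1\cdots d_Hy_j\,dq\,ds. \tag{3}
$$

Here $\Delta$ is computed in $H$, $d_Hy$ is Lebesgue measure on $H$, $dq$ is surface measure on $S^{j-1}$, and $s\in\mathbb R$.

### 2.3 From stochastic geometry to evolutionary game theory

In this section $n\ge3$ and $\varrho$ has finite variance. Let $\psi=\Phi/|\Phi|$. This map embeds $S_+$ in the unit sphere of $\mathbb R^N$, since $x$ is recovered smoothly from the coordinates $x_j^m/|\Phi(x)|$. Let $\mathcal M=\psi(S_+)$. Its tangent space $T_p$ at $p$ has dimension $n-1$ and is orthogonal to $p$.

A *frame* is a matrix $W$ with $r\in\{1,2\}$ orthonormal columns. We denote its rows by $w_k\in\mathbb R^r$. Let $a$ be a vector of independent copies of $\alpha$. Let $f$ be the density of $W^Ta=\sum_ka_kw_k$, and put

$$
\mu(\tau)=f(\tau)\,\mathbb E[a\mid W^Ta=\tau],\qquad
M(\tau)=f(\tau)\,\mathbb E[aa^T\mid W^Ta=\tau].
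$$

These functions are defined almost everywhere, and we take continuous versions when they exist.

The frames that arise from the game are $W=p$ and $W=(p,q)$, where $p\in\mathcal M$ and $q$ is a unit vector of $T_p$. In both cases, let $\Pi$ be the orthogonal projection onto the part of $T_p$ orthogonal to the columns of $W$. It has rank $n-r$. The conditional covariance of $\Pi a$ is

$$
V(\tau)=\Pi\left(\frac{M}{f}-\frac{\mu\mu^T}{f^2}\right)\Pi,
$$

which we regard as an operator on the range of $\Pi$. For $W=(p,q)$ and $\tau=(t,s)$ define

$$
h(\tau)=\int_{\mathbb R}|s'-s|f(t,s')\,ds',\qquad
R(p,q)=\frac{n-1}{2}\int_{\mathbb R^2}(2\pi f)^{n-1}\,(\det V)\,h\;d\tau, \tag{4}
$$

the integrand being zero where $f=0$. Let $\bar R(p)$ be the average of $R(p,q)$ over the unit sphere of $T_p$.

**Lemma 1.** *We have*

$$
E_\varrho(n,d)=\pi^{-n/2}\,\Gamma\!\left(\frac n2\right)\int_{\mathcal M}\bar R(p)\,dp. \tag{5}
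$$

*If $\varrho$ is Gaussian, then $R\equiv1$.*

*Proof.* Equilibria correspond to zeros of the map $(p,t)\mapsto(\langle\alpha^i,p\rangle-t)_{i\le n}$ on $\mathcal M\times\mathbb R$. Its absolute Jacobian is $\Delta(y_1,\dots,y_n)$, where $y_i$ is the projection of $\alpha^i$ onto $T_p$. Let $g_t(y)$ be the joint density of $(\langle\alpha^i,p\rangle,y_i)$. The Kac–Rice formula gives

$$
E_\varrho(n,d)=\int_{\mathcal M}\mathcal I(p)\,dp,\qquad
\mathcal I(p)=\int_{\mathbb R}\int_{T_p^n}\Delta(y_1,\dots,y_n)\prod_{i=1}^ng_t(y_i)\,dy\,dt. \tag{6}
$$

No regularity of $\varrho$ is needed here. The map is affine in the payoffs, with normal Jacobian one, so (6) is the coarea formula for the two projections of the manifold of triples (payoffs, $p$, $t$) on which it vanishes; see [BCSS98, Section 13.2].

Apply (3) to $y_1,\dots,y_{n-1}$, and use

$$
\Delta(y_1,\dots,y_n)=\Delta(y_1,\dots,y_{n-1})\,|\langle y_n,q\rangle-s|.
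$$

The integral over $y_n$ gives $h(t,s)$. The remaining determinant now appears squared, so by (2) the integral over $H^{n-1}$ gives $(n-1)!\,f^{n-1}\det V$. Hence

$$
\mathcal I(p)=(n-2)!\,(2\pi)^{1-n}|S^{n-2}|\,\bar R(p)=\pi^{-n/2}\Gamma(n/2)\,\bar R(p). \tag{7}
$$

In the Gaussian case $V$ is the identity. With $\mathsf g$ standard normal,

$$
R=\frac{n-1}2\int\frac{e^{-nt^2/2}}{\sqrt{2\pi}}\,dt\int e^{-(n-1)s^2/2}\,\mathbb E|\mathsf g-s|\,ds
=\frac{n-1}2\cdot\frac1{\sqrt n}\cdot\frac{2\sqrt n}{n-1}=1.\qquad\square
$$

**Remark 1.** For Gaussian payoffs, (5) is the Edelman–Kostlan volume formula [EK95] used in [DH16a]. Our $E(n,d)$ is therefore the quantity computed there, although our equations are dependent.

We now return to the variables $x$. For $v\perp x$ consider the quadratic form $G_x(v)=|\partial_v\psi(x)|^2/m$. For $|v|=1$ put

$$
p=\psi(x),\qquad q=\frac{\partial_v\psi(x)}{|\partial_v\psi(x)|},\qquad J(x,v)=\det G_x\cdot G_x(v)^{-(n-1)/2}.
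$$

An invertible linear map $A$ of $\mathbb R^{n-1}$ induces the map $v\mapsto Av/|Av|$ of the sphere, whose Jacobian is $|\det A|/|Av|^{n-1}$. Thus $dp\,dq=m^{(n-1)/2}J\,dx\,dv$.

Let $\mathbf P$ and $\mathbf E$ refer to choosing $x$ uniformly on $S_+$, and then $v$ uniformly on the unit sphere of $x^\perp$. Lemma 1 becomes

$$
E_\varrho(n,d)=\left(\frac{\sqrt m}{2}\right)^{n-1}\mathbf E[JR],\qquad
E(n,d)=\left(\frac{\sqrt m}{2}\right)^{n-1}\mathbf E[J]. \tag{8}
$$

Moreover, $\mathbf E[JR\mid x]=\sqrt{\det G_x}\,\bar R(p)$. For $d=2$ we simply have $p=x$, $q=v$ and $J=1$.

## 3 Results

We begin with exact statements for two players, which hold for every density. We then estimate the factor $R$ under (H) and deduce (1).

### 3.1 Two-player games with a fixed number of strategies

For $d=2$ the payoffs form an $n\times n$ matrix $(\alpha^i_j)$. The vectors $\beta_j=(\alpha^i_j-\alpha^n_j)_{i<n}$ are i.i.d. and absolutely continuous, and an equilibrium is a solution of $\sum_jx_j\beta_j=0$. Almost surely there is at most one, and

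$$
E_\varrho(n,2)=\mathbb P\big(0\in\operatorname{conv}\{\beta_1,\dots,\beta_n\}\big).
$$

Each coordinate of $\beta_j$ is symmetric, but the vector $\beta_j$ need not be.

**Theorem 1.** *For every density, $E_\varrho(n,2)\le2^{1-n}$. If $\varrho$ is symmetric about some point, equality holds for all $n$. Otherwise the inequality is strict for all sufficiently large $n$.*

*Proof.* Let $\alpha_1,\alpha_2,\dots$ be independent copies of $\alpha$. By Theorem A the inequality holds, with equality exactly when $(\alpha_i-\alpha_1)_{2\le i\le n}$ is balanced. This is the case if $\varrho$ is symmetric.

Conversely, suppose that this vector is balanced for infinitely many $n$. Taking marginals, it is balanced for all $n$, so its direction is always symmetric in law. Hence the sequence

$$
\left(\frac{\alpha_i-\alpha_1}{|\alpha_2-\alpha_1|}\right)_{i\ge3}
$$

has the same law as its negative. Its empirical distributions converge almost surely to an increasing affine image of the law of $\alpha$. Those of its negative converge to an increasing affine image of the law of $-\alpha$.

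Therefore $-\alpha$ has the law of $s\alpha+t$ for some $s>0$ and $t\in\mathbb R$. Then $|\alpha_1-\alpha_2|$ and $s|\alpha_1-\alpha_2|$ have the same law, so $s=1$ and $\varrho$ is symmetric. $\square$

The dependence on $\varrho$ is already visible with three strategies. Let $\alpha_{(1)}<\alpha_{(2)}<\alpha_{(3)}$ be an ordered sample of size three, and put

$$
Y=\frac{2\alpha_{(2)}-\alpha_{(1)}-\alpha_{(3)}}{\alpha_{(3)}-\alpha_{(1)}},\qquad
F(s)=\mathbb P(Y>s)-\mathbb P(Y<-s).
$$

**Proposition 1.** *For every density, $E_\varrho(3,2)=\frac14-\frac1{12}\mathbb E\big[F(|Y|)^2\big]$. In particular, $\frac29\le E_\varrho(3,2)\le\frac14$.*

*Proof.* Let $s_1,s_2,s_3$ be the signs of the coefficients in the linear relation between $\beta_1,\beta_2,\beta_3$. The indicator of an equilibrium is $(1+s_1s_2+s_1s_3+s_2s_3)/4$.

Condition on the third column, relabel the rows so that it is increasing, and let $Y'$ be its value of $Y$. The functional

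$$
l(z)=2z_2-(1-Y')z_1-(1+Y')z_3
$$

vanishes on this column and on constant vectors. Hence $-s_1s_2$ is the product of the signs of $l$ on the first two columns, which are conditionally independent.

Up to an increasing affine map, such a column is a uniformly random arrangement of $-1,Y,1$. The signs from the four arrangements with $\pm1$ in the middle cancel. The other two contribute

$$
\operatorname{sgn}(Y-Y')+\operatorname{sgn}(Y+Y')=2\operatorname{sgn}(Y)\mathbf 1_{\{|Y|>|Y'|\}}.
$$

So the conditional mean of $s_1s_2$ is $-F(|Y'|)^2/9$, which gives the formula. Finally, $|F(s)|\le\mathbb P(|Y|>s)$ and $|Y|$ has no atoms, so $\mathbb E[F(|Y|)^2]\le1/3$. $\square$

**Example 1.** For exponential payoffs the two spacings are independent exponentials of rates $2$ and $1$. Thus $Y$ has density $4/(3+s)^2$ on $(-1,1)$, and $F(s)=-3(1-s^2)/(9-s^2)$. This gives

$$
E_\varrho(3,2)=\frac14-3\int_{-1}^1\frac{(1-s^2)^2\,ds}{(9-s^2)^2(3+s)^2}=\frac2{27}+\frac{20\ln2}{81}\approx0.2452.
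$$

**Example 2.** Fix $n$, and take lognormal payoffs $e^{s\mathsf g}$ with $\mathsf g$ standard normal. Then $E_\varrho(n,2)\to n!/n^n$ as $s\to\infty$. In particular, both bounds in Proposition 1 are sharp.

To see this, divide each column by its largest entry, which does not affect the existence of an equilibrium. The matrix converges almost surely to the $0$–$1$ matrix $A$ marking the column maxima. With probability $n!/n^n$ this is a permutation matrix, and then an equilibrium exists for large $s$. Otherwise $A$ has a zero row. A limit $x$ of equilibria in the simplex would then satisfy $Ax=0$, which is impossible because the entries of $Ax$ sum to one.

### 3.2 The factor $R$ for many strategies

For the rest of the paper we assume (H). For a frame $W$ put

$$
\omega=\max_k|w_k|,\qquad\delta^2=\sum_k|w_k|^4,\qquad\Xi=\sum_{k,l}\langle w_k,w_l\rangle^3.
$$

For $W=(p,q)$ put also

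$$
\nu=\frac1{\sqrt n}\sum_k\Pi_{kk}w_k,\qquad\zeta=\sum_k\Pi_{kk}|w_k|^2.
$$

We have $\sum_k|w_k|^2\le2$, $0\le\Pi_{kk}\le1$ and $\operatorname{tr}\Pi\le n$. With the Cauchy–Schwarz inequality, these give

$$
\omega^2\le\delta\le\sqrt2\,\omega,\qquad\sum_k|w_k|^3\le\sqrt2\,\delta,\qquad|\Xi|\le2\delta^2,\qquad|\nu|^2\le\zeta\le\sqrt n\,\delta. \tag{9}
$$

The following proposition, proved in Appendix 5.2, describes $R$ when no single payoff has a large weight.

**Proposition 2.** *Let $W=(p,q)$.*

1. *If $\omega\le1/10$, then $R\le Ce^{Cn\delta^2}$.*
2. *Fix $A>0$. As $n\to\infty$, uniformly over $n\delta^2\le A$, we have $R=e^{Q}+o(1)$, where*

$$
Q=\gamma^2\left(\frac{|\nu|^2}2-\frac{n\Xi}{12}\right)+\kappa\left(\frac{n\delta^2}8-\frac\zeta2\right). \tag{10}
$$

To use it we need some properties of the embedding, which are proved in Appendix 5.3. Write $\lambda=\|x\|_4+\|v\|_4$, where $\|\cdot\|_4$ is the $\ell^4$ norm.

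**Lemma 2.** *If $d=2$, then $\delta\le\lambda^2$. If $d\ge3$, then*

$$
\delta^2\le C\|x\|_4^4\lambda^4,\qquad J\le\exp\big(Cn\|x\|_4^2\lambda^2\big),\qquad\mathbf E[J]\ge n^{-C}.
$$

Finally, we must control the part of (8) where a few coordinates of $x$ or $v$ are large. A central limit approximation is not available there. The next statement, proved in Appendix 5.5, shows that this part is negligible.

**Proposition 3.** *Let $\Omega=\{\lambda\le6n^{-1/4}\}$. For each fixed $d\ge2$ and all large $n$,*

$$
\mathbf E[JR\,\mathbf 1_{\Omega^c}]\le Ce^{-c\sqrt n}.
$$

### 3.3 Two-player multi-strategy games

**Theorem 2.** *If $\varrho$ satisfies (H) and has skewness $\gamma$, then*

$$
\lim_{n\to\infty}2^{n-1}E_\varrho(n,2)=\exp\left(-\frac{\gamma^2}{6\pi}\right).
$$

*Proof.* By (8) and Proposition 3,

$$
2^{n-1}E_\varrho(n,2)=\mathbf E[R\mathbf 1_\Omega]+o(1).
$$

The Gaussian case of this identity shows that $\mathbf P(\Omega)\to1$. On $\Omega$ we have $n\delta^2\le6^4$, so $R$ is bounded and equals $e^Q+o(1)$. It remains to find the limit of $Q$ in probability.

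We may generate $x$ by normalizing the vector of absolute values of a standard Gaussian vector. We may generate $v$ by projecting an independent Gaussian vector onto $x^\perp$ and normalizing. By the law of large numbers, for fixed integers $i,l\ge0$,

$$
n^{(i+l)/2-1}\sum_jx_j^iv_j^l\longrightarrow\mathbb E|\mathsf g|^i\;\mathbb E\,\mathsf g^l
$$

in probability. Here $w_j=(x_j,v_j)$ and $\Pi_{jj}=1-|w_j|^2$. Since $\mathbb E|\mathsf g|=\sqrt{2/\pi}$ and $\mathbb E|\mathsf g|^3=2\sqrt{2/\pi}$, we obtain

$$
n\delta^2\to8,\qquad\zeta\to2,\qquad\nu\to\big(\sqrt{2/\pi},\,0\big),
$$

and

$$
n\Xi=n\Big[\big(\textstyle\sum_j x_j^3\big)^2+3\big(\sum_j x_j^2v_j\big)^2+3\big(\sum_j x_jv_j^2\big)^2+\big(\sum_j v_j^3\big)^2\Big]\to\dfrac8\pi+\dfrac6\pi .
$$

The coefficient of $\kappa$ in (10) therefore tends to $1-1=0$. The coefficient of $\gamma^2$ tends to $\frac1\pi-\frac{7}{6\pi}=-\frac1{6\pi}$. $\square$

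The limit is about $0.81$ for exponential payoffs and about $0.13$ for standard lognormal payoffs. The vanishing of the kurtosis term agrees with Theorem 1, which was not used in the proof.

**Corollary 1.** *Choose $n$ independent uniform points in an $(n-1)$-dimensional simplex. As $n\to\infty$, their convex hull contains the centroid with probability*

$$
\big(e^{-2/(3\pi)}+o(1)\big)\,2^{1-n}.
$$

*Proof.* Take standard exponential payoffs, for which $\gamma=2$. The columns, divided by their sums, are independent uniform points of the standard simplex. An internal equilibrium exists exactly when the centroid is a convex combination of these points with positive weights. $\square$

For $n=3$ the same correspondence identifies the number in Example 1 with the known probability that a random triangle in a triangle contains the centroid.

### 3.4 Multi-player multi-strategy games

**Theorem 3.** *If $\varrho$ satisfies (H) and $d\ge3$ is fixed, then*

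$$
\lim_{n\to\infty}\frac{E_\varrho(n,d)}{E(n,d)}=1.
$$

*Proof.* On $\Omega$, Lemma 2 gives $\delta^2\le Cn^{-2}$. By (9), $Q\to0$ uniformly on $\Omega$, so $R\to1$ uniformly there. Proposition 3, applied to $\varrho$ and to the Gaussian density, gives

$$
\mathbf E[JR]=(1+o(1))\,\mathbf E[J\mathbf 1_\Omega]+O(e^{-c\sqrt n}),\qquad
\mathbf E[J]=\mathbf E[J\mathbf 1_\Omega]+O(e^{-c\sqrt n}).
$$

Since $\mathbf E[J]\ge n^{-C}$, the result follows from (8). $\square$

**Remark 2.** The difference between Theorems 2 and 3 has a simple interpretation. At a typical point, each fitness combines of the order of $n^{d-1}$ payoffs, so its squared skewness is of order $\gamma^2n^{1-d}$. The $n$ fitnesses together produce a correction of order $\gamma^2n^{2-d}$, which persists only for $d=2$.

## 4 Discussion

In the literature on random games, the value $2^{1-n}$ of [HTG12, DH16a] is the basic benchmark for pairwise interactions. It is correct when the payoff differences are independent, continuous and symmetric, and also for i.i.d. payoffs with a symmetric density. Theorem 1 shows that it does not extend to arbitrary i.i.d. payoffs, and Theorem 2 gives the asymptotic correction under (H). The independence assumption discussed in [DH16a, Section 3.2] is thus harmless for Gaussian payoffs, but changes the two-player answer for skewed ones.

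For larger groups, Theorem 3 extends the Gaussian formula of [DH16a] asymptotically to all densities satisfying (H). These include the uniform density used in the simulations of [GT10]. The universality results and conjectures of [DH23, DH24] concern the limit $d\to\infty$, which we do not treat. A different dependence on the distribution, through its tails, was found in [HRW08] for evolutionarily stable strategies with small support.

In stochastic geometry, the closest results are Wendel's formula for symmetric vectors [Wen62] and the inequality of Wagner and Welzl [WW01], of which Theorem 1 is a short consequence. Tikhomirov [Tik23] extended Wendel's formula, with an exponentially small additive error, to possibly discrete symmetric subgaussian coordinates. General inequalities were obtained in [HLO21]. These results do not determine the size of the deficit for asymmetric vectors. To our knowledge, the limits (1) and Corollary 1 are new.

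Several of our techniques are borrowed. Combining the Kac–Rice formula with Edgeworth expansions is an established method for univariate random polynomials; see [BCP19]. Formula (3) is a standard tool for random polytopes. Separating concentrated from spread-out vectors is familiar from random matrix theory [RV08]. What makes these methods work together in growing dimension is Lemma 1, which replaces the absolute value of a large non-Gaussian determinant by its square.

Two questions remain open here. The first is whether $E_\varrho(n,2)\ge n!/n^n$ for every density. Proposition 1 proves this for $n=3$, and Example 2 shows that it would be sharp for every $n$. The same constants occur in the problem of piercing many simplices by one point [BF84, BMN10]. The second is what replaces (1) for payoffs with heavy tails.

## 5 Appendix

### 5.1 Local expansions

Let $\phi$ be the standard Gaussian density on $\mathbb R^r$, and put $b=\sum_k|w_k|^2w_k$. By (9), $|b|\le\sqrt2\,\delta$. We write $\|\cdot\|$ for the Hilbert–Schmidt norm of a matrix.

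**Lemma 3.** *Let $W$ be any frame with $\omega\le1/10$. The following hold uniformly in $\tau$ and in the number of rows.*

1. *We have $f=\phi\,(1+P_1+P_2)+O(\delta^{5/2})$, and the first two derivatives of the error obey the same bound. Here*
$$
P_1(\tau)=\frac\gamma6\sum_k\langle w_k,\tau\rangle^3-\frac\gamma2\langle b,\tau\rangle,
$$
*and $P_2$ is a polynomial of degree at most six with coefficients $O(\delta^2)$ and*
$$
P_2(0)=\frac\kappa8\delta^2-\frac{\gamma^2}8|b|^2-\frac{\gamma^2}{12}\Xi.
$$
2. *We have $\|M-f\,\mathrm{Id}\|\le C$.*
3. *If $\Pi$ is an orthogonal projection with $\Pi W=0$, then $|\Pi\mu|\le C\delta$ and $\Pi M\Pi=\Pi(f\,\mathrm{Id}+D+D')\Pi$. Here $\|D'\|\le C\delta^2$, and $D$ is diagonal with*
$$
D_{kk}=-\gamma\,\partial_{w_k}f+\frac\kappa2\,\partial_{w_k}^2f+O(|w_k|^3).
$$

*Proof.* Let $\chi(u)=\mathbb Ee^{iu\alpha}$. Bounded variation gives $|\chi(u)|\le C/|u|$. Also $|\chi(u)|<1$ for $u\ne0$, and $|\chi(u)|^2=1-u^2+o(u^2)$ near zero. Hence $|\chi(u)|^2\le(1+cu^2)^{-1}$ for all $u$.

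For $\xi\in\mathbb R^r$ put $u_k=\langle\xi,w_k\rangle$. Then $\sum_k u_k^2=|\xi|^2$ and $u_k^2\le|\xi|^2/100$. By concavity of the logarithm,

$$
\log(1+cu_k^2)\ge\frac{100\,u_k^2}{|\xi|^2}\log\left(1+\frac{c|\xi|^2}{100}\right).
$$

Thus, even if up to two factors are omitted from the product,

$$
\prod_k|\chi(u_k)|\le\Psi(\xi):=\big(1+c|\xi|^2/100\big)^{-49}. \tag{11}
$$

1) Put

$$
A_3=\frac\gamma6\sum_k(iu_k)^3=O(\delta|\xi|^3),\qquad A_4=\frac\kappa{24}\sum_k u_k^4=O(\delta^2|\xi|^4).
$$

By (9), $\sum_k|u_k|^5\le\delta^{5/2}|\xi|^5$. For $|\xi|\le c\delta^{-1/3}$, with $c$ small, all $u_k$ are small and these three quantities are bounded. Expanding $\log\chi$ and then the exponential gives

$$
\prod_k\chi(u_k)=e^{-|\xi|^2/2}\Big(1+A_3+A_4+\tfrac12A_3^2+O\big(\delta^{5/2}(1+|\xi|)^{15}\big)\Big).
$$

For larger $|\xi|$, the product and the main term are both $O(\Psi)$. The integral of $(1+|\xi|)^2\Psi$ over that region is $O(\delta^{5/2})$.

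Fourier inversion gives the expansion, with $P_1$ coming from $A_3$ and $P_2$ from $A_4+A_3^2/2$. The number $P_2(0)$ is the mean of $A_4+A_3^2/2$ for a standard Gaussian $\xi$. Its value follows from

$$
\mathbb Eu_k^4=3|w_k|^4,\qquad
\mathbb Eu_k^3u_l^3=9|w_k|^2|w_l|^2\langle w_k,w_l\rangle+6\langle w_k,w_l\rangle^3.
$$

2) Both $\mathbb E[\alpha e^{iu\alpha}]$ and $\mathbb E[(\alpha^2-1)e^{iu\alpha}]$ are $O(|u|)$. By independence and (11), the Fourier transform of $M_{kk}-f$ is $O(|u_k|\Psi)$. For $k\ne l$, that of $M_{kl}$ is $O(|u_ku_l|\Psi)$. Hence $|M_{kk}-f|\le C|w_k|$ and $|M_{kl}|\le C|w_k||w_l|$. Summing the squares proves the claim.

3) Put $\tilde a=a-iW\xi$, so that $\Pi\tilde a=\Pi a$. The Fourier transforms of $\Pi\mu$ and $\Pi(M-f\,\mathrm{Id})\Pi$ are therefore

$$
\Pi\,\mathbb E\big[\tilde a\,e^{i\langle\xi,W^Ta\rangle}\big]\quad\text{and}\quad
\Pi\,\mathbb E\big[(\tilde a\tilde a^T-\mathrm{Id})\,e^{i\langle\xi,W^Ta\rangle}\big]\,\Pi.
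$$

Taylor expansion for $|u|\le1$, and trivial bounds otherwise, give for all real $u$

$$
\begin{aligned}
\mathbb E\big[(\alpha-iu)e^{iu\alpha}\big]&=O(u^2),\\
\mathbb E\big[((\alpha-iu)^2-1)e^{iu\alpha}\big]&=\chi(u)\Big(\gamma\,iu+\frac\kappa2(iu)^2\Big)+O(|u|^3).
\end{aligned}
$$

Now invert the two expectations entry by entry, using (11). The resulting vector has entries $O(|w_k|^2)$. The off-diagonal part $D'$ of the resulting matrix has entries $O(|w_k|^2|w_l|^2)$. Its diagonal part $D$ is as stated, because multiplication by $iu_k$ corresponds to $-\partial_{w_k}$. $\square$

### 5.2 Proof of Proposition 2

We first record two bounds that need no assumption on $\omega$. Since $fV\le\Pi M\Pi$, the arithmetic–geometric mean inequality gives, for $r=1,2$,

$$
f^{n-r}\det V\le\left(\frac{\operatorname{tr}(\Pi M)}{n-r}\right)^{n-r}. \tag{12}
$$

Next, let $f_p$ be the density of $\langle a,p\rangle$. By $|s-s'|\le|s|+|s'|$ and Theorem B,

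$$
\int_{\mathbb R^2}fh\,d\tau\le2\,\|f_p\|_\infty\,\mathbb E|\langle a,q\rangle|\le C. \tag{13}
$$

1) Let $\tau_*=\min(|\tau|,1)$. Lemma 3(1) gives

$$
2\pi f\le1-\tfrac13\tau_*^2+C\delta\tau_*+C\delta^2,\qquad|\nabla f|\le C(\tau_*+\delta),\qquad\|\nabla^2f\|\le C.
$$

By Lemma 3(3), it follows that

$$
\|D+D'\|\le C(\tau_*+\delta). \tag{14}
$$

As $\|\Pi\|\le\sqrt n$, we get

$$
\frac{2\pi\operatorname{tr}(\Pi M)}{n-2}\le2\pi f+\frac{C(\tau_*+\delta)}{\sqrt n}\le1-\frac{\tau_*^2}4+C\delta^2+\frac Cn .
$$

Hence, by (12),

$$
(2\pi f)^{n-2}\det V\le C\exp\big(Cn\delta^2-n\tau_*^2/4\big). \tag{15}
$$

Parts 1 and 2 of Lemma 3, applied to the frame $p$ with its matrix $M=M_p$, show that

$$
\int(1+s^2)f(t,s)\,ds=f_p(t)+q^TM_p(t)\,q\le C. \tag{16}
$$

So $fh\le C$ for $|\tau|\le1$. Using this bound inside the unit disc and (13) outside it, we obtain

$$
R\le Cne^{Cn\delta^2}\left(\int_{\mathbb R^2}e^{-n|\tau|^2/4}\,d\tau+e^{-n/4}\right)\le Ce^{Cn\delta^2}.
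$$

2) Now $\delta=O(n^{-1/2})$, so $\omega\to0$ by (9). Constants may depend on $A$. Put $\tau=z/\sqrt n$ and $z'=z+\frac\gamma2\sqrt n\,b$, and note that $\sqrt n\,b$ is bounded. Uniformly for $z$ in a bounded set, Lemma 3(1) gives

$$
(n-1)\log(2\pi f)=-\frac{|z'|^2}2-\frac{\gamma^2}{12}n\Xi+\frac\kappa8n\delta^2+o(1), \tag{17}
$$

together with

$$
\frac{\nabla f}{f}=-\frac{z'}{\sqrt n}+O(n^{-1}),\qquad\frac{\nabla^2f}{f}=-\mathrm{Id}+O(n^{-1/2}).
$$

Consequently,

$$
\frac{D_{kk}}f=\frac{\gamma\langle w_k,z'\rangle}{\sqrt n}-\frac\kappa2|w_k|^2+O\left(\frac{|w_k|}n+\frac{|w_k|^2}{\sqrt n}+|w_k|^3\right).
$$

By (14) and Lemma 3(3), $\|V-\mathrm{Id}\|=O(n^{-1/2})$. Thus $\log\det V=\operatorname{tr}(V-\mathrm{Id})+O(n^{-1})$.

In this trace, $D'$ contributes $O(\sqrt n\,\delta^2)$ and $\mu$ contributes $O(\delta^2)$. The errors in $D_{kk}/f$ contribute $O(n^{-1/2})$, by (9) and $\sum_k\Pi_{kk}|w_k|\le\sqrt{2n}$. Hence

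$$
\log\det V=\gamma\langle\nu,z'\rangle-\frac\kappa2\zeta+o(1). \tag{18}
$$

Since $f\to\phi$ uniformly and (16) controls the tails,

$$
h(z/\sqrt n)\to\int|s|\,\phi(0,s)\,ds=\frac1\pi .
$$

By (15), the integrand of (4) is at most $Ce^{-|z|^2/4}$ for $|\tau|\le1$. By (13) and (15), the region $|\tau|>1$ contributes $O(ne^{-n/4})$ to $R$. All parameters in (17) and (18) are bounded, by (9). We may therefore integrate these expansions, and we find

$$
R=\exp\left(-\frac{\gamma^2n\Xi}{12}+\frac{\kappa n\delta^2}8-\frac{\kappa\zeta}2\right)\frac1{2\pi}\int_{\mathbb R^2}e^{-|z'|^2/2+\gamma\langle\nu,z'\rangle}\,dz'+o(1)=e^Q+o(1).\qquad\square
$$

### 5.3 Proof of Lemma 2

For $d=2$ the triangle inequality gives $\delta\le\|x\|_4^2+\|v\|_4^2\le\lambda^2$.

Let $d\ge3$, and define $\Phi_0(x)=\big(\binom mk^{1/2}x^k\big)_k$. Since $\langle\Phi_0(x),\Phi_0(y)\rangle=\langle x,y\rangle^m$, the vectors $p_0=\Phi_0(x)$ and $q_0=\partial_v\Phi_0(x)/\sqrt m$ are orthonormal. Moreover, $\Phi=\sqrt{m!}\,\Lambda\Phi_0$ with $\Lambda=\operatorname{diag}\big((k!)^{-1/2}\big)$. Therefore

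$$
G_x(v)=\frac{\min_t|\Lambda(q_0-tp_0)|^2}{|\Lambda p_0|^2}=\frac{\det\operatorname{Gram}(\Lambda p_0,\Lambda q_0)}{|\Lambda p_0|^4}\in\left[\frac1{m!},\,m!\right]. \tag{19}
$$

If $x^k=x_{j_1}\cdots x_{j_m}$, then

$$
|p_{0,k}|\le C\prod_ix_{j_i},\qquad|q_{0,k}|\le C\sum_l|v_{j_l}|\prod_{i\ne l}x_{j_i}. \tag{20}
$$

The vectors $p$ and $q$ are the normalizations of $\Lambda p_0$ and $\Lambda(q_0-tp_0)$, where $t$ is the minimizer in (19). This minimizer is bounded, and both vectors have norm at least $(m!)^{-1/2}$. Thus $|w_k|\le C(|p_{0,k}|+|q_{0,k}|)$. Summing fourth powers in (20) gives

$$
\delta^2\le C\|x\|_4^{4(m-1)}\lambda^4\le C\|x\|_4^4\lambda^4.
$$

The matrix $\Lambda$ differs from the identity only on monomials with a repeated index. Put $y=\sum_jx_j^2(x_j^2+v_j^2)$, and sum the squares in (20) over tuples with $j_1=j_2$. This shows that $1-|\Lambda p_0|^2\le C\|x\|_4^4$, and that the Gram matrix in (19) is $\mathrm{Id}+O(y)$. Together with the bounds in (19), this gives

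$$
e^{-Cy}\le G_x(v)\le e^{C\|x\|_4^4}.
$$

Since $y\le\|x\|_4^2\lambda^2$, the bound on $J$ follows. Also $y\le2\max_jx_j^2$ for every $v$, and $\mathbf E\max_jx_j^2\le C(\log n)/n$. Jensen's inequality now gives

$$
\mathbf E[J]=\mathbf E\sqrt{\det G_x}\ge\exp\big(-Cn\,\mathbf E\max_jx_j^2\big)\ge n^{-C}.\qquad\square
$$

### 5.4 Frames with a large row

For $W=p$ or $W=(p,q)$, define

$$
\Theta(W)=(2\pi)^{r/2}\operatorname*{ess\,sup}_\tau\,\max\left\{f(\tau),\frac{\operatorname{tr}(\Pi M(\tau))}{n-r}\right\}.
$$

Then

$$
R(p,q)\le Cn\,\Theta(p,q)^{n-2},\qquad\bar R(p)\le Cn\,\Theta(p)^{n-1}. \tag{21}
$$

The first bound follows from (12) and (13). For the second, apply the Cauchy–Schwarz inequality in (6), and then use (2) and (12) for the frame $p$:

$$
\mathcal I(p)\le\int f^n\sqrt{n!\det V}\,dt\le\sqrt{n!}\left(\frac{\Theta(p)}{\sqrt{2\pi}}\right)^{n-1}.
$$

The claim follows from (7) and Stirling's formula.

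**Lemma 4.** *Let $\varepsilon,\sigma\in(0,1)$, and suppose that $\omega\ge\varepsilon$.*

1. *If $r=1$ or $d=2$, then $\Theta(W)\le C/\varepsilon$.*
2. *There are $\theta<1$ and $\eta_0>0$, depending only on $\varepsilon,\sigma,\varrho$, with the following property. Let $I\subset\mathcal K$ satisfy $|I^c|\le L$ and $|w_k|\le\eta_0$ for $k\in I$. Suppose that $\Sigma=\sum_{k\in I}w_kw_k^T$ has $\det\Sigma\ge\sigma$. Then, for $n\ge n_0(\varepsilon,\sigma,\varrho,L)$,*
$$
\Theta(W)\le\theta\,(\det\Sigma)^{-1/2}.
$$

*Proof.* Fix $k_0$ with $|w_{k_0}|\ge\varepsilon$.

1) Theorem B gives $f\le C$. The function $M_{kk}$ is the density of $W^Ta$ when $a_k$ is given the bounded density $t^2\varrho(t)$. So Theorem B also gives $M_{kk}\le C$. If $d=2$, then $N=n$ and $\operatorname{tr}(\Pi M)\le\operatorname{tr}M\le Cn$.

If $r=1$, let $a'$ be $a$ with its coordinate $k_0$ replaced by zero. Use $|\Pi a|^2\le2a_{k_0}^2+2|\Pi a'|^2$ and condition on $a'$. This gives

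$$
\operatorname{tr}(\Pi M)\le\frac2\varepsilon\Big(\sup_tt^2\varrho(t)+\|\varrho\|_\infty\,\mathbb E|\Pi a'|^2\Big)\le\frac{Cn}\varepsilon .
$$

2) Take $\eta_0<\min(\varepsilon,\sqrt\sigma/10)$, so that $k_0\notin I$. We have $\sigma\,\mathrm{Id}\le\Sigma\le\mathrm{Id}$. Hence the vectors $\Sigma^{-1/2}w_k$, $k\in I$, are the rows of a frame and have norm at most $\eta_0/\sqrt\sigma$. By Lemma 3(1), the density $f_I$ of $\sum_{k\in I}a_kw_k$ satisfies

$$
(2\pi)^{r/2}\sqrt{\det\Sigma}\;f_I(\tau)\le e^{-|\tau|^2/2}+C\eta_0/\sqrt\sigma .
$$

Now $f(\tau)=\mathbb Ef_I\big(\tau-\sum_{k\notin I}a_kw_k\big)$. In the exponent, keep only the component along $w_{k_0}$, and integrate first over $a_{k_0}$. We obtain

$$
(2\pi)^{r/2}\sqrt{\det\Sigma}\;f\le\theta_0+C\eta_0/\sqrt\sigma,\qquad
\theta_0:=\sup_t\mathbb Ee^{-\varepsilon^2(\alpha-t)^2/2}<1.
$$

Next, split $a=a_I+a_{I^c}$ and use

$$
|\Pi a|^2\le(1+\eta_0)|\Pi a_I|^2+(1+\eta_0^{-1})|a_{I^c}|^2 .
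$$

The $I\times I$ block of $\Pi$ has trace at most $n-r$ and Hilbert–Schmidt norm at most $\sqrt n$. Condition on $a_{I^c}$. Apply Lemma 3(2) to the first term and the bound $f_I\le C/\sqrt\sigma$ to the second. This gives

$$
\operatorname{tr}(\Pi M)\le(1+\eta_0)\Big((n-r)f+C\sqrt{n/\sigma}\Big)+\frac{CL}{\eta_0\sqrt\sigma}.
$$

Put $\theta=(1+\theta_0)/2$, and choose $\eta_0$ so small that $(1+\eta_0)(\theta_0+C\eta_0/\sqrt\sigma)<\theta$. After division by $n-r$, the terms not involving $f$ tend to zero. This proves the claim. $\square$

### 5.5 Proof of Proposition 3

*Step 1: moderately large coordinates.* By sign symmetry, $\|x\|_4$ and $\|v\|_4$ each have the law of the $\ell^4$ norm of a uniform point of $S^{n-1}$. This norm is $1$-Lipschitz and has mean at most $(3/n)^{1/4}$. On the sphere, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $2e^{-cnt^2}$ [Ver18, Theorem 5.1.4]. Therefore

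$$
\mathbf P(\lambda\ge t)\le4e^{-c_1nt^2}\qquad\text{for }t\ge6n^{-1/4}. \tag{22}
$$

Put $\ell=\lambda$ if $d=2$, and $\ell=\|x\|_4$ if $d\ge3$. By Lemma 2, in both cases $\delta^2\le C\ell^2\lambda^2$ and $J\le e^{Cn\ell^2\lambda^2}$. By (9) and Proposition 2(1), we can fix $\varepsilon_1\in(0,1)$ so small that $\ell\le\varepsilon_1$ implies both $\omega\le1/10$ and $JR\le Ce^{c_1n\lambda^2/2}$. Integrating against (22) gives

$$
\mathbf E\big[JR\,\mathbf 1_{\Omega^c\cap\{\ell\le\varepsilon_1\}}\big]\le Ce^{-c\sqrt n}.
$$

*Step 2: reduction on the event $\{\ell>\varepsilon_1\}$.* If $d=2$, take $r=2$ and $W=X=(x,v)$. If $d\ge3$, take $r=1$, $W=p$ and $X=x$. Let $X_j\in\mathbb R^r$ be the rows of $X$.

Write $K_m=|\Phi(x)|^2$, and let $K_{m-1}$ be the corresponding quantity in degree $m-1$. On $S_+$ we have $1\le K_m\le m!$. For a unit vector, $\|x\|_4^2\le\max_j|x_j|$. It follows that on $\{\ell>\varepsilon_1\}$ the frame $W$ has a row of norm at least

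$$
\varepsilon:=(\varepsilon_1/2)^{2m}/\sqrt{m!}.
$$

Let $e_j$ be the $j$th unit vector. The identity $k_j\binom mk=m\binom{m-1}{k-e_j}$ gives

$$
|\partial_j\Phi|^2=m^2K_{m-1}\qquad\text{for every }j. \tag{23}
$$

For $n=2$ this is the relation $A_d=(d-1)^2M_{d-1}$ of [DH16a]. It implies $\operatorname{tr}G_x\le nmK_{m-1}/K_m$, and hence

$$
\det G_x\le e\,(mK_{m-1}/K_m)^{n-1}.
$$

Define

$$
U=(mK_{m-1}/K_m)^{1/2}\,\Theta(W),
$$

where the first factor equals one when $d=2$. If $d\ge3$, the event $\{\ell>\varepsilon_1\}$ depends only on $x$, so we may first average over $v$. In both cases, (21) gives

$$
\mathbf E\big[JR\,\mathbf 1_{\{\ell>\varepsilon_1\}}\big]\le Cn\,\mathbf E\big[U^{n-r}\mathbf 1_{\{\ell>\varepsilon_1\}}\big]. \tag{24}
$$

By Lemma 4(1), there is a constant $C_2\ge1$ such that $U\le C_2$ on this event.

*Step 3: a pointwise bound.* For $\eta>0$ put

$$
S=\{j:|X_j|>\eta\},\qquad B=\det\sum_{j\notin S}X_jX_j^T .
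$$

Then $|S|\le L_0:=\lceil2/\eta^2\rceil$ and $B\le1$. We claim that, for suitable constants $\eta>0$ and $\theta_1<1$ and all large $n$,

$$
U\le\theta_1B^{-1/2}\qquad\text{on }\{\ell>\varepsilon_1\}. \tag{25}
$$

If $B\le(2C_2)^{-2}$, this holds for any $\theta_1\ge1/2$. Suppose that $B>(2C_2)^{-2}$. Take $\theta$ and $\eta_0$ from Lemma 4(2) with $\sigma=(2C_2)^{-2}/m!$, and note that they do not depend on $\eta$. We require $\eta\le\eta_0/m!$.

If $d=2$, the claim is Lemma 4(2) with $I=S^c$, since then $\det\Sigma=B$.

If $d\ge3$, let $I$ consist of those $k$ with $k_j\ge1$ for some $j\notin S$. Then $|I^c|\le L_0^m$, and $p_k\le m!\,\eta\le\eta_0$ for $k\in I$. Here $\Sigma=\sum_{k\in I}p_k^2$ and $B=\sum_{j\notin S}x_j^2$. From (23) and $x_j\partial_j\Phi_k=k_j\Phi_k$ we obtain

$$
B\,\frac{m^2K_{m-1}}{K_m}=\sum_{k\in I}p_k^2\sum_{j\notin S}k_j^2. \tag{26}
$$

The right-hand side is at most $m^2\Sigma$. Hence $\Sigma\ge B/m!\ge\sigma$, and Lemma 4(2) applies.

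The inner sum in (26) is at most $m$ unless $k_j\ge2$ for some $j\notin S$. The sum of $p_k^2$ over these exceptional $k$ is at most $C\sum_{j\notin S}x_j^4\le C\eta^2$. So (26) is also at most $m\Sigma+C\eta^2$, and

$$
BU^2\le(\Sigma+C\eta^2)\,\frac{\theta^2}\Sigma\le\theta^2\left(1+\frac{C\eta^2}\sigma\right).
$$

For a sufficiently small fixed $\eta$, the right-hand side is less than one. This proves (25).

*Step 4: integration.* For a deterministic set $S'$ of size $s$, with $1\le s\le L_0$, put $B_{S'}=\det\sum_{j\notin S'}X_jX_j^T$. This quantity is unchanged by sign changes of the rows of $X$. Its law is therefore the same as for a uniformly random $n\times r$ frame.

That law is Wilks' distribution: $B_{S'}$ is distributed as a product of independent beta variables with parameters $\big(\frac{n-s-i+1}2,\frac s2\big)$, for $1\le i\le r$ [And03, Theorem 8.4.1]. Evaluating the beta integrals gives

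$$
\mathbf E\,B_{S'}^{-(n-s-2)/2}\le Cn^{s}.
$$

Put $L_1=L_0+2$. Summing over all sets of size at most $L_0$, and using $B_{S'}\le1$ and $B_\emptyset=1$, we get

$$
\mathbf E\,B^{-(n-L_1)/2}\le Cn^{2L_0}.
$$

By (25) and $U\le C_2$, on $\{\ell>\varepsilon_1\}$ we have

$$
U^{n-r}\le C_2^{L_1}\,\theta_1^{\,n-L_1}B^{-(n-L_1)/2}.
$$

Thus (24) is at most $Cn^{2L_0+1}\theta_1^{\,n}$. Together with Step 1, this proves the proposition. $\square$
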